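# Asymptotic power envelope for conditional independence in Gaussian graphical model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample partial correlation test is uniformly most powerful among unbiased tests of conditional independence of two out of $N$ jointly Gaussian variables. We determine how much power the restriction to unbiased tests costs. Take $n\ge N$ centered observations, put $m=n-N+2$, and let $\rho$ be the partial correlation. If the level $\alpha$ tends to zero and $\rho^2\log(1/\alpha)\to0$, the largest power of a test valid for every null covariance matrix is $\Phi(\Delta-z_\alpha)+o(1)$, uniformly in $n$ and $N$, where
$$\Delta^2=\frac{2mn}{m+n}\,\rho^2+\frac12\log\Bigl(1+\min\Bigl\{n\rho^2,\frac nm\Bigr\}\Bigr).$$
When $N/n\to\gamma<1$, the partial correlation test therefore has efficiency $1-\gamma/2$ at small levels. In that regime, for levels decreasing at most polynomially, a variance ratio test attains the envelope on all sufficiently sparse, well-conditioned graphs without knowing them. On such graphs a second test detects partial correlations of larger order than $n^{-1/2}$ at a fixed level, even when $N=n$. Neither test needs sparsity or eigenvalue bounds to keep its level.

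**Keywords:** Conditional independence; Gaussian graphical model; Least favorable distribution; Power envelope; Sample partial correlation test; Wishart distribution.

## 1. Introduction.

Consider $n$ observations of a centered Gaussian vector $X=(X_1,\dots,X_N)$. Its concentration graph joins two variables when their partial correlation $\rho$ is nonzero, and is usually selected by testing each pair [2]. Koldanov, Koldanov, Kalyagin and Pardalos [1] asked whether the sample partial correlation test is uniformly most powerful, and proved that it is so among unbiased tests (UMPU). This test effectively uses only $m=n-N+2$ observations. Their theorem leaves open whether the loss of $N-2$ observations comes from the level constraint or from unbiasedness.

Earlier work does not decide this. The rate $m^{-1/2}$ is optimal in the worst case over covariance matrices [3], but that does not bound the power at a given alternative. The impossibility results of Eldan [4] and of Lundborg, Shah and Peters [5], which are the closest to this paper, concern dimensions larger than the sample size. Lasso-based tests reach the rate $n^{-1/2}$, but their level is guaranteed only for sparse null distributions [6], [7]. In regression with many more covariates than observations, confidence intervals generally cannot adapt to sparsity [8]. The $\ell$-test of Sengupta and Janson [9] uses sparsity without assuming it, and its power approaches that of the one-sided $t$-test.

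We find the power envelope at small levels over all tests that are valid on the whole null hypothesis (Theorem 1). When $N/n$ stays away from one, the effective sample size is the harmonic mean of $m$ and $n$. One test attains it simultaneously on sparse, well-conditioned graphs (Theorem 2). When $N/n\to1$, a logarithmic term appears in the envelope. It reflects the fact that a null distribution can imitate a weak edge only if its covariance matrix has a small eigenvalue. This gives a valid test with detection rate $n^{-1/2}$ on the same graphs, even when the partial correlation test has one degree of freedom (Theorem 3).

The proofs borrow several ideas. Hiding variance in a random mean goes back to Lehmann and Stein [10], and our mixture is arranged to reproduce Zellner's $g$-prior [11]. Wishart laws with adjacent degrees of freedom are compared in [4]. Random projections are used to restore degrees of freedom in [12], and the trace estimators of Section 6 are of the kind studied in [13].

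Section 2 fixes the notation. Section 3 introduces the variance ratio test, and Section 4 bounds the power of every test. The envelope is derived in Section 5. Section 6 treats unknown sparse graphs.

## 2. Notation and problem statement.

Let $X\sim N(0,\Sigma)$ with $N\ge3$, and write $\Omega=\Sigma^{-1}=(\omega_{ij})$. From $n$ independent observations we test
$$H:\ \rho=0,\qquad\text{where }\rho=-\omega_{12}/\sqrt{\omega_{11}\omega_{22}}.$$
A test, possibly randomized, has *level* $\alpha$ if it rejects with probability at most $\alpha$ for **every** positive definite $\Sigma$ satisfying $H$. The *power envelope* $\pi^*$ at an alternative $\Sigma$ is the supremum of the power of such tests at $\Sigma$. Put
$$p=N-2,\qquad m=n-p,\qquad h_k=\frac{2kn}{k+n},\qquad h=h_m,\qquad z_\alpha=\Phi^{-1}(1-\alpha).$$
We assume $N\le n$, so that $m\ge2$, except in Lemma 2 and Theorem 3. Matrix norms are spectral norms.

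The sample partial correlation is distributed as the uncentered correlation of $m$ bivariate normal observations [14]. Hence, if $m\to\infty$, $\rho\to0$ and $\log(1/\alpha)=o(\sqrt m)$, the one-sided partial correlation test has power
$$\Phi(\sqrt m\,|\rho|-z_\alpha)+o(1).\tag{1}$$
When $\alpha\to0$, the two-sided UMPU test has the same asymptotic power.

**Working coordinates.** Fix a positive definite *working matrix* $\tilde\Sigma$ and a sign $\varepsilon$. Proceeding as if $\tilde\Sigma$ were the true covariance matrix, let $Z\in\mathbb R^p$ be the whitened vector $(X_3,\dots,X_N)$, and let $\xi_1,\xi_2$ be the standardized residuals of $X_1,X_2$ on $Z$. Put
$$u=(\xi_1+\varepsilon\xi_2)/\sqrt2,\qquad v=(\xi_1-\varepsilon\xi_2)/\sqrt2 .$$
The map $X\mapsto(u,v,Z)$ is linear and invertible. For every true $\Sigma$,
$$\operatorname{Var}(u|Z)-\operatorname{Var}(v|Z)=2\varepsilon\operatorname{Cov}(\xi_1,\xi_2|Z).$$
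Thus $H$ is equivalent to
$$\operatorname{Var}(u|Z)=\operatorname{Var}(v|Z).\tag{2}$$

If $\tilde\Sigma=\Sigma$ and $\varepsilon=\operatorname{sign}\rho$, then $u,v,Z$ are independent and
$$u\sim N(0,1+|\rho|),\qquad v\sim N(0,1-|\rho|),\qquad Z\sim N(0,I_p).\tag{3}$$
So $\pi^*$ depends only on $n,N,|\rho|,\alpha$. We denote by $Q$ the law of a sample from (3), and take $\rho>0$ in Sections 3–5. Bold letters denote samples, so $\mathbf u,\mathbf v\in\mathbb R^n$ and $\mathbf Z$ is $n\times p$. RSS denotes a residual sum of squares.

**Standard facts.** We use the following.

(F1) In a centered Gaussian sample, the RSS of one variable on $j$ others is its conditional variance times $\chi^2_{n-j}$, and is independent of those $j$ columns. Likewise the residual Gram matrix of several variables is Wishart with $n-j$ degrees of freedom, independently of those columns. If $W\sim W_q(\nu,C)$ with $q\le\nu$, then $\det W/\det C$ is a product of independent $\chi^2_j$, $\nu-q<j\le\nu$ [14].

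(F2) For $0<x\le1$, each of the events $\chi^2_j/j\ge1+x$ and $\chi^2_j/j\le1-x$ has probability at most $e^{-jx^2/8}$. The norm of an $n\times p$ standard Gaussian matrix exceeds $\sqrt n+\sqrt p+x$ with probability at most $e^{-x^2/2}$, for every $x>0$ [15].

(F3) For $s\ge-j/4$ let $Y_j(s)=\log\{(\chi^2_j)^s/E(\chi_j^2)^s\}$. The second derivative of $\log E(\chi^2_j)^s$ is the trigamma function at $j/2+s$, which gives
$$EY_j(s)=-\frac{s^2}{j}\Bigl(1+O\Bigl(\frac{1+|s|}j\Bigr)\Bigr),\qquad \operatorname{Var}Y_j(s)=\frac{2s^2}j\Bigl(1+O\Bigl(\frac1j\Bigr)\Bigr).$$
The fourth central moment is $O(s^4/j^2)$, and $\log\chi_j^2$ is asymptotically normal as $j\to\infty$.

## 3. Variance ratio test.

The hypothesis (2) equates two conditional variances, each of which is estimated with $m$ degrees of freedom. To show that one exceeds the other, an upper bound for the smaller is enough. Its unconditional variance is such a bound, and is estimated with $n$ degrees of freedom. This suggests the statistic
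$$F=\frac{\mathrm{RSS}(\mathbf u\,|\,\mathbf v,\mathbf Z)/(m-1)}{|\mathbf v|^2/n}.\tag{4}$$

**Proposition 1:** *For any working coordinates and any $\Sigma$, the statistic $F$ is distributed as $\theta F_{m-1,n}$, where $\theta=\operatorname{Var}(u|v,Z)/\operatorname{Var}v$. Under $H$ one has $\theta\le1$, so rejecting above the upper $\alpha$-quantile of $F_{m-1,n}$ gives a test of level $\alpha$. Under $Q$ one has $\theta=(1+\rho)/(1-\rho)$.*

*Proof:* The distribution follows from (F1). Under (2),
$$\operatorname{Var}(u|v,Z)\le\operatorname{Var}(u|Z)=\operatorname{Var}(v|Z)\le\operatorname{Var}v.$$
The last assertion follows from (3). ∎

For large $m$ the variance of $\log F$ is about $2/m+2/n=4/h$, while $\log\theta\approx2\rho$ under $Q$. The standardized shift is therefore $\sqrt h\,\rho$, compared with $\sqrt m\,\rho$ in (1).

## 4. Nearly least favorable distribution.

Fix an integer $k$ with $m\le k\le n$, and put
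$$\sigma=\frac{k(1+\rho)+n(1-\rho)}{k+n},\qquad x_1=\frac{1+\rho}\sigma-1,\qquad x_2=\frac{1-\rho}\sigma-1 .$$

**Proposition 2:** *There is a mixture $\bar P$ of null distributions of the sample such that, under $Q$, the variable $\log(dQ/d\bar P)$ is distributed as*
$$\Lambda_k=\tfrac12\bigl[x_1\chi^2_k-k\log(1+x_1)\bigr]+\tfrac12\bigl[x_2\chi^2_n-n\log(1+x_2)\bigr]-\sum_{j=k+1}^nY_j(-\tfrac12),$$
*with independent terms. Consequently, for every real $c$,*
$$\pi^*\le Q(\Lambda_k\ge c)+\alpha e^c.\tag{5}$$

*Proof:* Let $q=n-k\le p$ and $d=1+\rho-\sigma>0$. Let $Z'$ consist of the first $q$ coordinates of $Z$. Draw $b\in\mathbb R^q$ from the density proportional to $(1+|b|^2/d)^{-n/2}$, which is integrable because $q<n$. Given $b$, take $n$ independent observations with
$$Z'\sim N\bigl(0,(I+bb^T/d)^{-1}\bigr),\qquad u=b^TZ'+e,\qquad e,v\sim N(0,\sigma).$$
Here $Z',e,v$ are independent, and the other coordinates of $Z$ are independent standard normal variables. Each of these laws satisfies (2). Let $\bar P$ be their mixture. If $q=0$, the vector $b$ is absent.

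Put $S=\mathbf Z'^T\mathbf Z'$, and let $\varphi$ be the standard Gaussian density on $n\times q$ matrices. The density of $\mathbf Z'$ given $b$ is
$$(1+|b|^2/d)^{n/2}\exp\{-b^TSb/(2d)\}\,\varphi(\mathbf Z').$$
Its first factor cancels the density of $b$. Hence under $\bar P$ the matrix $\mathbf Z'$ has density
$$\varphi(\mathbf Z')\,(\det S)^{-1/2}\big/E_Q(\det S)^{-1/2},$$
and $b$ given $\mathbf Z'$ is $N(0,dS^{-1})$.

It follows that $\mathbf u$ given $\mathbf Z'$ is $N(0,\sigma I+d\Pi)$, where $\Pi$ is the projection onto the columns of $\mathbf Z'$. Since $\sigma+d=1+\rho$, the component $\Pi\mathbf u$ has the same conditional law as under $Q$. The $k$-dimensional component $(I-\Pi)\mathbf u$ has variance $\sigma$ instead of $1+\rho$, and $\mathbf v$ has variance $\sigma$ instead of $1-\rho$. These two changes give the first two terms of $\Lambda_k$. The density of $\mathbf Z'$ gives the last term, and (F1) gives its form and the independence.

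A level $\alpha$ test rejects with $\bar P$-probability at most $\alpha$. Splitting its power according to whether $\log(dQ/d\bar P)\ge c$ gives (5). ∎

Put $\Delta_k^2=h_k\rho^2+\frac12\log(n/k)$. For $\rho\le1/2$ we have $x_i=O(\rho)$ and $kx_1^2+nx_2^2=2h_k\rho^2/\sigma^2$. With (F3) this yields
$$E\Lambda_k=\tfrac12\Delta_k^2+O(k^{-1}+\rho\Delta_k^2),\qquad \operatorname{Var}\Lambda_k=\Delta_k^2+O(k^{-1}+\rho\Delta_k^2).\tag{6}$$
Write $\chi^2_k$ and $\chi^2_n$ in the first two terms as sums of $\chi_1^2$ variables. The fourth central moments of all the summands then add up to $O(k^{-1}+\rho^2\Delta_k^2)$. By Lyapunov's theorem, $\Lambda_k$ is asymptotically normal as $\rho\to0$ in two cases: when $\Delta_k\to\infty$, and when $k\to\infty$ and $\Delta_k$ has a positive limit.

## 5. Power envelope.

Define $\Delta\ge0$ by
$$\Delta^2=h\rho^2+\tfrac12\log\bigl(1+\min\{n\rho^2,n/m\}\bigr).$$

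**Theorem 1:** *(a) Along any sequence with $3\le N\le n$, $\rho\neq0$, $\alpha\to0$ and $\rho^2\log(1/\alpha)\to0$,*
$$\pi^*=\Phi(\Delta-z_\alpha)+o(1).$$

*(b) Let $\alpha$ be fixed, $n\to\infty$ and $N/n\to\gamma\in[0,1)$, and let $n\rho^2$ have a finite positive limit. Then*
$$\Phi\bigl(\sqrt h\,|\rho|-z_\alpha\bigr)-o(1)\ \le\ \pi^*\ \le\ \Phi\Bigl(\sqrt{h\rho^2-\tfrac12\log(1-\gamma)}-z_\alpha\Bigr)+o(1).$$

If $N/n\to\gamma<1$, then $m/h\to1-\gamma/2$. By (1) and (a), at small levels the best test needs only this fraction of the $\rho^2$ that the UMPU test needs for the same power. By (1) and (b), at a fixed level the one-sided partial correlation test is asymptotically most powerful if and only if $\gamma=0$.

*Proof of (b):* By Proposition 1, $\frac12\sqrt h\,(\log F-\log\theta)$ converges in law to $N(0,1)$. This gives the lower bound.

For the upper bound take $k=m$ in Proposition 2. Under $Q$ the log likelihood ratio converges in law to $N(A^2/2,A^2)$, where $A=\lim\Delta_m$. By Le Cam's lemmas, its limit under $\bar P$ is $N(-A^2/2,A^2)$. The Neyman–Pearson test of $\bar P$ against $Q$ therefore has limiting power $\Phi(A-z_\alpha)$. ∎

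*Proof of (a):* Write $z=z_\alpha$ and $L=\log(1/\alpha)$. Then $L=z^2/2+O(\log z)$ and $\rho z\to0$. Choose
$$k=\min\bigl\{n,\max\{m,\lceil\rho^{-2}\rceil\}\bigr\}.$$
With this choice,
$$\Delta_k^2=\Delta^2+O(1),\qquad h\rho^2+\tfrac12\log(n/k)=\Delta^2+O(1).\tag{7}$$
Indeed, if $m\ge\rho^{-2}$, then $k=m$ and $\min\{n\rho^2,n/m\}=n/m\ge1$. Otherwise $h\rho^2\le h_k\rho^2\le4$, the minimum equals $n\rho^2$, and $n/k$ is of the order of $1+n\rho^2$.

The same limit calculation serves for both bounds.

**Lemma 1:** *Suppose that under $Q$*
$$\Lambda=\Delta^2/2+\Delta\zeta+O_P(\log z+\rho\Delta^2),$$
*where $\zeta=O_P(1)$, and $\zeta$ converges in law to $N(0,1)$ along every subsequence with $\Delta/z\to1$. If $c=z^2/2+o(z)$, then $Q(\Lambda\ge c)=\Phi(\Delta-z)+o(1)$.*

*Proof of Lemma 1:* We may assume that $\Delta-z$ converges in $[-\infty,\infty]$. We have
$$\frac{2(\Lambda-c)}{\Delta+z}=\Delta-z+\frac{2\Delta}{\Delta+z}\,\zeta+O_P(\rho\Delta)+o_P(1),$$
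and $\rho\Delta\le\rho z+\rho|\Delta-z|=o(1+|\Delta-z|)$. If the limit of $\Delta-z$ is infinite, that term dominates. If it is finite, the right side is $\Delta-z+\zeta+o_P(1)$. ∎

*Upper bound.* By (6) and (7), Lemma 1 applies to $\Lambda_k$. Taking $c=L-\sqrt z$ in (5) gives $\pi^*\le\Phi(\Delta-z)+o(1)$.

For the lower bound we need a way to exclude null distributions whose covariates have no small eigenvalue. Let $\Gamma$ be a uniformly distributed orthogonal $p\times p$ matrix, independent of the data. Let $Z^{[q]}$ consist of the first $q$ coordinates of $\Gamma Z$. Variances involving $Z^{[q]}$ are computed given $\Gamma$.

**Lemma 2:** *Let $K,D$ be integers and $q=n-K$, with $K\ge1$, $1\le q\le p$ and $\max\{K,p-q\}\le D\le p/8$. For $0<r\le1$ define the event*
$$\mathcal G=\Bigl\{\|\mathbf Z^T\mathbf Z\|\le10n,\quad \frac{\mathrm{RSS}(\mathbf u\,|\,\mathbf Z^{[q]})}K\ge\Bigl(1+\frac r2\Bigr)\frac{|\mathbf u|^2+|\mathbf v|^2}{2n}\Bigr\}.$$
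*There is an absolute constant $c_0>0$ with the following property. For every law satisfying (2), and all $\Gamma$ outside a set of probability at most $2e^{-c_0K}$, at least one of these statements holds:*

*(i) $P(\mathcal G\mid\Gamma)\le3e^{-c_0Kr^2}$;*

*(ii) $\|\operatorname{Cov}Z\|\le20$ and $\lambda_{\min}(\operatorname{Cov}Z^{[q]})\le1000D/p$.*

*Proof of Lemma 2:* Let $b$ be the vector of population regression coefficients of $u$ on $\Gamma Z$. Write $b=b'+b''$, where $b'$ is supported on the first $q$ coordinates and $b''$ on the others. If $b\ne0$, its direction is uniform on the sphere. So by (F2), outside a set of rotations of probability at most
$$P(\chi^2_D>2D)+P(\chi^2_p<p/2)\le2e^{-c_0K},$$
we have
$$|b''|^2\le(4D/p)|b|^2\le|b|^2/2.\tag{8}$$
Fix such a rotation. There are three cases.

First, suppose $\|\operatorname{Cov}Z\|>20$. Looking along a top eigenvector gives $P(\mathcal G\mid\Gamma)\le P(\chi_n^2\le n/2)$, so (i) holds.

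Second, suppose $\operatorname{Var}(u|Z^{[q]})\le\frac12(\operatorname{Var}u+\operatorname{Var}v)$. Note that $(1+r/6)/(1-r/6)<1+r/2$. Hence on $\mathcal G$, either the RSS exceeds $1+r/6$ times its mean, or one of $|\mathbf u|^2,|\mathbf v|^2$ is below $1-r/6$ times its mean. By (F1) and (F2), (i) holds.

In the remaining case put
$$\tau=\operatorname{Var}(b^T\Gamma Z)=\operatorname{Var}u-\operatorname{Var}(u|Z).$$
By (2), $\operatorname{Var}v\ge\operatorname{Var}(u|Z)$. Therefore
$$\tau/2<\operatorname{Var}(u|Z^{[q]})-\operatorname{Var}(u|Z)\le\operatorname{Var}(b''^T\Gamma Z)\le20|b''|^2.$$
The middle inequality holds because $b'^T\Gamma Z$ is a predictor of $u$ based on $Z^{[q]}$. In particular $b\ne0$, and so $b'\neq0$ by (8). Using (8) again,
$$\operatorname{Var}(b'^T\Gamma Z)\le2\tau+40|b''|^2\le120|b''|^2\le(960D/p)\,|b'|^2 .$$
This proves (ii). ∎

*Lower bound.* Put $t=h\rho/2$ and $E_1=F^t/E(F_{m-1,n})^t$. By Proposition 1, $E_1$ has expectation at most one under every null law. Under $Q$,
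$$\log E_1=t\log\frac{1+\rho}{1-\rho}+Y_{m-1}(t)+Y_n(-t).$$
By (F3) and the identity $1/m+1/n=2/h$,
$$E_Q\log E_1=\tfrac12h\rho^2+O(1+\rho\Delta^2),\qquad \operatorname{Var}_Q\log E_1=h\rho^2+O(1+\rho\Delta^2).\tag{9}$$
Moreover, $\log E_1$ is asymptotically normal if $m\to\infty$, and is $o_P(1)$ if $m$ is bounded.

Let $K=k+\lceil2L/(c_0\rho^2)\rceil$. If $k<n$, then $k\ge\rho^{-2}$, and so $K/k=O(L)$.

*Case $K>n/10$.* Here $\log(n/k)=O(\log z)$, so (7) gives $\Delta^2=h\rho^2+O(\log z)$. Reject when $E_1\ge1/\alpha$. This test has level $\alpha$ by Markov's inequality. Its power is $\Phi(\Delta-z)+o(1)$ by (9) and Lemma 1.

*Case $K\le n/10$.* Now $m\le K$ and $p\ge0.9n$, so Lemma 2 applies with $D=K$ and $r=\rho$. Put $\nu=n-1$. Let $W$ be the Gram matrix of the residuals of $\mathbf Z^{[n-k]}$ on $\mathbf v$. Given $\Gamma$, (F1) shows that $W$ is independent of $F$ and that
$$W\sim W_{n-k}(\nu,C),\qquad C=\operatorname{Cov}(Z^{[n-k]}|v).$$

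Let $E_2$ be $(\det W)^{1/2}\exp\{-\operatorname{tr}W/(2\nu)\}$ divided by its expectation at $C=I$. Integrating the Wishart density gives
$$E(E_2\mid\Gamma)=\prod_j\psi(\lambda_j(C)),\qquad \psi(\lambda)=\lambda^{1/2}\Bigl(\frac{\nu+1}{\nu+\lambda}\Bigr)^{(\nu+1)/2}.$$
The function $\psi$ has its maximum $1$ at $\lambda=1$, and $\psi(\lambda)\le2\sqrt\lambda$. Conditioning on $v$ and adding coordinates can only decrease the least eigenvalue. Since $n-k\ge n-K$, we get
$$E(E_2\mid\Gamma)\le2\,\lambda_{\min}(\operatorname{Cov}Z^{[n-K]})^{1/2}.\tag{10}$$

Put $E_3=E_1E_2/\sqrt{4000K/p}$. The test is:
$$\text{reject }H\text{ if }\mathcal G\text{ occurs and }E_3\ge2/\alpha .\tag{11}$$

To check the level, let $\alpha\le1/6$ and fix a null law. The exceptional rotations of Lemma 2 have probability at most $2\alpha^2\le\alpha/2$. For a rotation satisfying (i), the rejection probability is at most $3\alpha^2\le\alpha/2$. For a rotation satisfying (ii), independence and (10) give $E(E_3\mid\Gamma)\le1$, so the rejection probability is again at most $\alpha/2$. Thus (11) has level $\alpha$.

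To compute the power, note that $Q(\mathcal G)\to1$ by (F1) and (F2), because $K\rho^2\to\infty$. Under $Q$ we have $C=I$. The logarithm of the normalizing constant of $E_2$ is
$$\log E_Q(\det W)^{1/2}-\tfrac12(n-k)(\nu+1)\log(1+1/\nu)=\log E_Q(\det W)^{1/2}-\tfrac12(n-k)+O(1).$$
Also $\operatorname{tr}W/(2\nu)=\frac12(n-k)+O_P(1)$. Using (F1) and $K/k=O(L)$, we obtain
$$\log E_3=\log E_1+\sum_{j=k}^{n-1}Y_j(\tfrac12)+\tfrac12\log(n/k)+O_P(\log z).$$

The sum is independent of $E_1$. By (F3), it has mean $-\frac14\log(n/k)+O(1)$ and variance $\frac12\log(n/k)+O(1)$. It is asymptotically normal if $n/k\to\infty$, and is $O_P(1)$ if $n/k$ is bounded. So along subsequences each of the two independent parts is either asymptotically normal or bounded in probability. Their total is therefore asymptotically normal whenever $\Delta\to\infty$.

By (7) and (9), Lemma 1 applies to $\log E_3$ with $c=\log(2/\alpha)$. The power of (11) is $\Phi(\Delta-z)+o(1)$, which completes the proof of Theorem 1. ∎

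## 6. Tests for sparse concentration graphs.

The tests of Section 5 use the alternative as the working matrix. Since (2) holds for any working matrix, we may instead estimate it from a small part of the sample.

Let $n,N\to\infty$ with $N=O(n)$. Call a sequence of alternatives *sparse* if both of the following hold:

- the eigenvalues of $\Omega$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa$;
- each column of $\Omega$ has at most $s=o(n^{1/4}/\log n)$ nonzero entries.

We use a theorem of Sun and Zhang [16]. Suppose the eigenvalues of $\Omega$ are bounded in this way and $s^2\log N/n_0\to0$. Then their scaled lasso estimator from $n_0$ Gaussian observations, which requires neither $s$ nor $\kappa$, satisfies $\|\hat\Omega-\Omega\|=O_P(s\sqrt{\log N/n_0})$.

Compute $\hat\Omega$ from the first $n_0=\lfloor n/\log n\rfloor$ observations, and replace it by $I$ if it is not positive definite. For sparse alternatives,
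$$\delta:=\|\hat\Omega-\Omega\|=o_P(n^{-1/4}).\tag{12}$$
Take $\tilde\Sigma=\hat\Omega^{-1}$. All further statistics in working coordinates are computed from the other $n'=n-n_0$ observations, and we argue conditionally on $\hat\Omega$.

**Lemma 3:** *Let the eigenvalues of $\Omega$ lie in $[1/\kappa,\kappa]$, let $\delta$ be small enough, and let $\varepsilon=\operatorname{sign}\rho$. Then, with constants depending only on $\kappa$,*
$$\|\operatorname{Cov}Z-I\|=O(\delta),\qquad \theta=\frac{1+|\rho|}{1-|\rho|}+O(\delta^2),\qquad \frac{2\operatorname{Var}(u|Z)}{\operatorname{Var}u+\operatorname{Var}v}=1+|\rho|+O(\delta^2).$$

*Proof:* We have $\|\tilde\Sigma-\Sigma\|=O(\delta)$, and the map $X\mapsto(\xi_1,\xi_2,Z)$ has bounded norm. Hence
$$\operatorname{Cov}Z=I+O(\delta),\qquad |\operatorname{Cov}(Z,\xi_i)|=O(\delta),\qquad s_i^2:=\operatorname{Var}(\xi_i|Z)=1+O(\delta).$$
In particular, conditioning on $Z$ changes the variances of $u$ and $v$ by $O(\delta^2)$.

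The conditional correlation of $\xi_1,\xi_2$ given $Z$ is exactly $\rho$. Put $a=(s_1^2+s_2^2)/2$, so that $s_1s_2=a+O(\delta^2)$. Then
$$\operatorname{Var}(u|Z)=a(1+|\rho|)+O(\delta^2),\qquad \operatorname{Var}(v|Z)=a(1-|\rho|)+O(\delta^2).$$
Finally, $\operatorname{Cov}(u,v|Z)=(s_1^2-s_2^2)/2=O(\delta)$, and $|\rho|$ is bounded away from one. So $\operatorname{Var}(u|v,Z)=\operatorname{Var}(u|Z)+O(\delta^2)$. The assertions follow. ∎

Let $m'=n'-p$. Define the test $\varphi_1$ to reject $H$ if, for at least one sign $\varepsilon$, the statistic (4) exceeds the upper $\alpha/2$-quantile of $F_{m'-1,n'}$.

**Theorem 2:** *The test $\varphi_1$ has level $\alpha$ whenever $N\le n'$. Suppose that $\limsup N/n<1$ and $n^{-B}\le\alpha\le1/2$ for a fixed $B$. Then along every sparse sequence of alternatives its power is at least*
$$\Phi(\sqrt h\,|\rho|-z_{\alpha/2})-o(1).$$
*If also $\alpha\to0$, its power is $\pi^*-o(1)$.*

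*Proof:* The level follows from Proposition 1, applied to each sign.

Put $h'=2m'n'/(m'+n')$, $z=z_{\alpha/2}$ and $V=\frac12\sqrt{h'}\log F_{m'-1,n'}$. Then $V$ converges in law to $N(0,1)$. We claim that its upper $\alpha/2$-quantile is at most $z+o(1)$. This is immediate if $\alpha$ stays away from zero. If $\alpha\to0$, (F3) gives
$$\log Ee^{zV}=z^2/2+O(z^3/\sqrt n).$$
Markov's inequality then bounds the quantile by
$$z^{-1}\bigl\{\log(2/\alpha)+z^2/2+O(z^3/\sqrt n)\bigr\}=z+o(1).$$

For the correct sign, Lemma 3 and (12) give $\frac12\sqrt{h'}\log\theta\ge\sqrt{h'}\,|\rho|-o_P(1)$. By Proposition 1, the power is at least $\Phi(\sqrt{h'}\,|\rho|-z)-o(1)$. We may replace $h'$ by $h$, because $h'/h=1-O(1/\log n)$ and $z=O(\sqrt{\log n})$.

Now let $\alpha\to0$. Along subsequences where $\rho^2\log(1/\alpha)$ stays away from zero, $\sqrt h\,|\rho|-z\to\infty$ and the power tends to one. Along subsequences where it tends to zero, Theorem 1(a) applies. There $\Delta^2=h\rho^2+O(1)$ and $z_{\alpha/2}-z_\alpha\to0$, so the bound equals $\pi^*-o(1)$. ∎

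The next theorem allows $N/n\to1$. To see what is at stake, take $N=n$ and $\rho\to0$. The partial correlation test then has one degree of freedom, and its power tends to $\alpha$. By [1], the same is true of every unbiased test.

**Theorem 3:** *Let $n,N\to\infty$ with $N\le n+o(n)$. Fix $\alpha\in(0,1)$ and a sequence $r_n\in(0,1)$ with $nr_n^2\to\infty$. There is a test $\varphi_2$ of level $\alpha$ whose power tends to one along every sparse sequence of alternatives with $|\rho|\ge r_n$.*

*Proof:* Put $K=\max\{n_0,\ N-n,\ \lceil\sqrt n/r_n\rceil\}$. Then $K=o(n)$ and $Kr_n^2\to\infty$. If $p\le n'-K$, then $mr_n^2\to\infty$, and the partial correlation test suffices.

Assume therefore that $p>n'-K$, and put $q=n'-K$. Then $p/n\to1$ and $p-q\le3K$. For large $n$, Lemma 2 applies to the second part of the sample with $D=3K$ and $r=r_n$. Let $\mathcal G_+$ and $\mathcal G_-$ be its events for the two signs.

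We need a statistic that detects a small eigenvalue of $C=\operatorname{Cov}Z^{[q]}$ but is insensitive to the estimation error (12). Put
$$g(\lambda)=\log\lambda-(\lambda-1)+\tfrac12(\lambda-1)^2-\tfrac13(\lambda-1)^3.$$
Since $g'(\lambda)=-(\lambda-1)^3/\lambda$, we have $g\le0$ everywhere and $g(\lambda)=O((\lambda-1)^4)$ near one. Also $g(\lambda)\le\log\lambda+2$ for $\lambda\le1$.

We estimate $\operatorname{tr}g(C)$ without bias, given $\Gamma$. Let $y_1,\dots,y_{n'}$ be the observations of $Z^{[q]}$, and put $\ell=\log(n/K)$, which tends to infinity. By (F1) and (F3),
$$\log\det\Bigl(\sum_iy_iy_i^T\Bigr)-\sum_{j=K+1}^{n'}E\log\chi^2_j$$
is unbiased for $\log\det C$ and has variance $O(\ell)$. For $a=1,2,3$, the average of
$$(y_{i_1}^Ty_{i_2})(y_{i_2}^Ty_{i_3})\cdots(y_{i_a}^Ty_{i_1})$$
over distinct indices is unbiased for $\operatorname{tr}C^a$.

If $\|C\|\le20$, these three $U$-statistics have bounded variance. To see this, condition the kernel on $j$ of its arguments. For $j=1$ the result is a Gaussian quadratic form with variance $O(q)$. For $j\ge2$ it is a product of $j$ bilinear forms, each in two independent vectors and each with $L^6$ norm $O(\sqrt q)$. By Hölder's inequality, its variance is $O(q^j)$. Hoeffding's variance formula [17] then gives the bound $O(\sum_{j\le3}(q/n')^j)=O(1)$.

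Combining the four estimators gives a statistic $T$ with
$$E(T\mid\Gamma)=\operatorname{tr}g(C),\qquad\text{and}\qquad \operatorname{Var}(T\mid\Gamma)=O(\ell)\ \text{ if }\|C\|\le20.$$
Define $\varphi_2$ to reject $H$ if $\mathcal G_+\cup\mathcal G_-$ occurs and $T\ge-\ell/2$.

Consider any null law, and a rotation that is not exceptional in Lemma 2 for either sign. If (i) holds for both signs, the rejection probability is at most $6e^{-c_0Kr_n^2}$. Otherwise (ii) holds, and
$$\operatorname{tr}g(C)\le\log(3000K/p)+2=-\ell+O(1).$$
Chebyshev's inequality then bounds the rejection probability by $O(1/\ell)$. These bounds do not depend on $\Sigma$ or $\hat\Omega$, and the exceptional rotations have probability at most $4e^{-c_0K}$. So the size of $\varphi_2$ over the whole of $H$ tends to zero. For the finitely many $n$ at which it exceeds $\alpha$, let the test always accept.

Now consider a sparse alternative with $|\rho|\ge r_n$, and take the correct sign. By (12), $\delta^2=o_P(r_n)$. Lemma 3 gives
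$$\frac{2\operatorname{Var}(u|Z^{[q]})}{\operatorname{Var}u+\operatorname{Var}v}\ \ge\ \frac{2\operatorname{Var}(u|Z)}{\operatorname{Var}u+\operatorname{Var}v}\ \ge\ 1+r_n(1-o_P(1)).$$
By (F2), $\|\mathbf Z^T\mathbf Z\|\le(4+o_P(1))n'$. Since $Kr_n^2\to\infty$, the corresponding event $\mathcal G_\pm$ has probability tending to one. Finally, $\operatorname{tr}g(C)=O(n\delta^4)=o_P(1)$. Hence $T=O_P(\sqrt\ell)$, and $T\ge-\ell/2$ with probability tending to one. ∎

The rate in Theorem 3 cannot be improved. If $n\rho^2$ is bounded, $Q$ is contiguous to the null law obtained by putting $\rho=0$ in (3), and conversely, so no level $\alpha$ test has power tending to one.

## 7. Concluding remarks.

If the mean is unknown, $n+1$ observations yield $n$ independent centered ones, so all the tests above apply. The envelope then lies between the envelopes for $n$ and $n+1$ centered observations, and Theorem 1 is unchanged.

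The results also bear on graph selection with additive loss, which motivated [1]. If a procedure includes each false edge with probability at most $\alpha$ for every $\Sigma$, it misses each true edge with probability at least $1-\pi^*$. Under the conditions of Theorem 2 with $\alpha\to0$, applying $\varphi_1$ to every pair meets this bound edge by edge, up to $o(1)$.

Three questions remain. For fixed $\alpha$ and $0<\gamma<1$, Theorem 1(b) gives only bounds on the envelope. For $N/n\to1$, we reach the optimal rate without knowing the alternative, but not the exact logarithmic term. The error bounds in the proof of Theorem 3 decrease very slowly, so a practical version of that test would need a sharper calibration.
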